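# The Largest Possible Gain of Adaptive Recoding over Baseline Recoding in Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a batched network code, adaptive recoding chooses how many packets to send for each batch, while baseline recoding sends the same number for all batches. We bound what this choice can be worth on a line network with mutually independent links, random linear recoding and no feedback. Let $A$ be the fraction of the offered rank delivered by the best centrally designed adaptive scheme. Let $B$ be the fraction delivered by baseline recoding with the same resources, when it may admit only part of the offered batches.

If the expected rank functions are concave, as in the framework of Yin et al., then $A^2+(1-B)^2\le 1$ for every batch size, field size and number of hops. For every field size, we construct networks of growing length and batch size that approach every point of this circular arc.

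In the large-field limit, narrower loss models allow smaller gains. Under stationary loss, adaptation can reduce a loss $\delta=1-B$ to $\delta^2(1+O(\delta))$ and no further. Under exchangeable loss, the sharp bound is $A^2\le B$. Under independent loss, $1-B/A\le 1/\sqrt M$ for batch size $M$ and any number of hops, and this order is attained.

## I. Introduction

Batched network coding keeps the cost of random linear network coding low by mixing only packets that belong to the same small batch. With a suitable outer code, such as that of a BATS code [2], the achievable rate is close to the expected rank of a batch at the destination. This rank depends on the *recoding numbers*, i.e., the numbers of packets that the nodes send for the batch. *Baseline recoding* uses one recoding number for all batches at a node. *Adaptive recoding* lets the number vary from batch to batch.

Earlier work on recoding numbers falls into three groups.

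- Baseline recoding was observed to be suboptimal in [3]. Optimization models for independent loss followed in [4], [5], and for burst loss in [6]. End-to-end gains were evaluated numerically, for example in [7].
- Yin, Tang, Ng, Yang, Wang and Zhou [1] unified these models. They proved that stationary loss gives concave expected rank functions over every field, and they solved the one-hop problem for all concave expected rank functions.
- Converse results for long line networks were given in [8], [9]. They concern codes whose inner blocklength is the same for all batches.

To our knowledge, none of these works bounds the end-to-end advantage of adaptive recoding over baseline recoding. Such a bound limits both the scheme of [1] and any replacement for it, including a centralized one. The difficulty is that a small advantage at each hop might accumulate along the path.

We prove bounds that do not depend on the length of the path. The comparison gives baseline recoding one parameter, the rate at which the source admits batches. This corresponds to the optimization of the inner blocklength in [9]. Under the concavity assumption of [1], we determine the exact worst-case relation between the two schemes. In the large-field limit, the algorithm of [1] already attains it on our extremal networks. In the same limit we treat stationary, exchangeable and independent loss, and find that the possible gain depends strongly on the loss model.

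The main tool is a dominance relation. At an admission rate that can be read from the final rank distribution of an adaptive scheme, baseline recoding is at least as good at every hop, up to a chosen rank. The proof builds on the concavity and monotonicity results of [1].

The question is an instance of the adaptivity gap of stochastic optimization [10]. Our answer for exchangeable loss, written in terms of losses, has the form of Hill's prophet inequality $\mathbb E[\max_i X_i]\le 2V-V^2$, where the $X_i\in[0,1]$ are independent and $V$ is their optimal stopping value [11]. For independent loss we borrow from that literature the device of bounding a maximum by a sum of excesses.

Section II gives the model and the main results. Section III introduces rank profiles, Section IV proves the dominance relation and the upper bounds, and Section V constructs the extremal networks. Section VI lists what remains open. The remaining proofs are in the appendices.

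## II. Adaptive and Baseline Recoding

### A. Expected Rank Functions

A matrix over $\mathbb F_q$ is *totally random* if its entries are independent and uniform. Write $r\circ s$ for the rank of a fresh totally random $r\times s$ matrix. We also allow $q=\infty$, the usual large-field limit, in which $r\circ s=\min\{r,s\}$. Write $x^+=\max\{x,0\}$.

The *loss pattern* of a link is a binary process $Z_1,Z_2,\dots$, where $Z_i=1$ means that the $i$-th packet sent for a batch arrives. Let $S(t)=Z_1+\dots+Z_t$. Following [1], define for integers $t\ge0$
$$E_r(t)=\mathbb E[r\circ S(t)],\qquad \Delta_{r,t}=E_r(t+1)-E_r(t).$$
For real $t\ge0$, put $\Delta_{r,t}=\Delta_{r,\lfloor t\rfloor}$ and $E_r(t)=\int_0^t\Delta_{r,s}\,ds$. This is the expected rank when $t$ is rounded at random to a neighboring integer with mean $t$.

Let $\rho_{r,s}$ be the probability that a uniform vector lies outside the column space of an independent totally random $r\times s$ matrix. For $q=\infty$, it is $\mathbf 1\{s<r\}$. It is non-increasing in $s$, and for integer $t$,
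$$\Delta_{r,t}=\mathbb E\big[Z_{t+1}\,\rho_{r,S(t)}\big].\tag{1}$$

**Definition 1 (Link Classes).** Given the batch size $M$ and the field size $q$, a link is

- *concave* if $\Delta_{r,t}$ is non-increasing in $t$ for every $r\le M$;
- *stationary* if its loss pattern is a stationary process;
- *exchangeable* if the $Z_i$ are i.i.d. conditionally on a random loss rate, as in block fading;
- *independent-loss* if the $Z_i$ are i.i.d.

Each class contains the next. The first inclusion is [1, Theorem 1].

### B. The Two Classes of Schemes

A line network has links $1,\dots,L$ with mutually independent loss patterns. Link $\ell$ has *total resource* $b_\ell>0$, the average number of packets it can carry per offered batch. The functions $S$, $E_r$ and $\Delta_{r,t}$ always refer to the link under discussion.

Suppose that $T_\ell$ packets of a batch are sent on link $\ell$. The transfer matrices are $\mathbf H_0=\mathbf I_M$ and $\mathbf H_\ell=\mathbf H_{\ell-1}\boldsymbol\Phi_\ell$, where $\boldsymbol\Phi_\ell$ is totally random with $S(T_\ell)$ columns. The rank after link $\ell$ is $R_\ell=\operatorname{rk}\mathbf H_\ell$. For $q=\infty$, we have $R_0=M$ and $R_\ell=\min\{R_{\ell-1},S(T_\ell)\}$.

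**Definition 2 (Adaptive Scheme).** An *adaptive scheme* consists of non-negative integer random variables $T_1,\dots,T_L$ with $\mathbb E[T_\ell]\le b_\ell$. The loss pattern and the random coefficients of link $\ell$ must be independent of the pair formed by $T_\ell$ and the history before link $\ell$. Define
$$A=\sup\ \mathbb E[R_L]/M,$$
where the supremum is over all adaptive schemes.

A scheme may thus use the statistics of the whole network, the full upstream history and shared randomness. It may not use feedback about the losses on the outgoing link. The *hop-by-hop scheme* of [1] is the special case in which each node maximizes the expected rank at the next node.

**Definition 3 (Baseline Scheme).** The *baseline scheme with admission rate* $z\in(0,1]$ admits a fraction $z$ of the offered batches. For every admitted batch it sends $t_\ell=b_\ell/z$ packets on link $\ell$, with independent random rounding. Let $\bar R_\ell$ be the rank of an admitted batch after link $\ell$. Define
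$$B(z)=z\,\mathbb E[\bar R_L]/M,\qquad B=\sup_{0<z\le1}B(z).$$

Batches that are not admitted count as lost, so $B\le A\le1$. We call $1-A$ and $1-B$ the *losses* of the two classes.

### C. Main Results

**Theorem 1.** The following hold for all $M$, $L$ and $b_1,\dots,b_L$.

a) If all links are concave, then $A^2\le 2B-B^2$, for every $q$.

b) If all links are stationary and $q=\infty$, then $A^2\le (4B-B^4)/3$.

c) If all links are exchangeable and $q=\infty$, then $A^2\le B$.

d) For arbitrary loss patterns and every $q$, we have $A\le 2\sqrt B-B$.

**Theorem 2.** Let $0<\beta<1$ and $\varepsilon>0$.

a) There is an $L$ such that, for every $q$ and all sufficiently large $M$, some network of $L$ concave links has
$$B\le\beta+\varepsilon,\qquad A\ge\sqrt{2\beta-\beta^2}-\varepsilon .$$

b) If $\beta>1/2$, there is an $L$ such that, for every $q$ and all sufficiently large $M$, some network of $L$ stationary links has
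$$B\le\beta+\varepsilon,\qquad A\ge 2\beta-1+2\beta\ln(1/\beta)-\varepsilon .$$

c) For $q=\infty$ and every $M$, some network of two exchangeable links has $B=\beta$ and $A=\sqrt\beta$.

When $q=\infty$, the hop-by-hop scheme attains each of these lower bounds on $A$.

Parts a) and c) of Theorem 1 are therefore sharp along their whole curves. For part b), put $\delta=1-B$. Since $2(1-A)\ge1-A^2$, it gives
$$1-A\ge\delta^2-\tfrac23\delta^3 .$$
Theorem 2b) gives networks with $1-A=\delta^2+O(\delta^3)$. Hence both the exponent and the leading constant are sharp as $\delta\to0$.

As an example, suppose that the best baseline scheme loses $10\%$.

| Links | Field size | Every adaptive scheme loses at least | Loss approached by our networks |
|---|---|---|---|
| concave | any | $0.501\%$ | the same |
| stationary | $\infty$ | $0.939\%$ | about $1.035\%$ |
| exchangeable | $\infty$ | $5.131\%$ | the same |

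In these three classes the gain persists for arbitrarily large batches. Under independent loss it vanishes as $M$ grows, uniformly over all networks.

**Theorem 3.** Let $q=\infty$.

a) Every network of independent-loss links satisfies $B\ge(1-1/\sqrt M)\,A$, whatever its length, loss rates and resources.

b) For each fixed $p\in(0,1)$, there are networks of two independent-loss links, with loss rates $p$ and $0$, such that as $M\to\infty$,
$$1-B/A\ge(1-o(1))\sqrt{p/(2\pi M)} .$$

*Proof:* See Appendix IV. ∎

## III. Rank Profiles

The expected rank alone cannot be carried through an induction over the links, because the next link responds to the whole rank distribution. For $q=\infty$ we track the truncations $\min\{m,R_\ell\}$. Over a finite field, we replace truncation by restriction to a random subspace.

**Definition 4 (Rank Profile).** Let $\mathbf U$ be a uniform invertible $M\times M$ matrix, independent of everything else, and let $\mathbf U_m$ consist of its first $m$ rows. Put $R_\ell^{[m]}=\operatorname{rk}(\mathbf U_m\mathbf H_\ell)$. For $q=\infty$, put $R_\ell^{[m]}=\min\{m,R_\ell\}$. The *rank profile* after link $\ell$ and its increments are
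$$F_\ell(m)=\mathbb E\big[R_\ell^{[m]}\big],\qquad g_\ell(m)=F_\ell(m)-F_\ell(m-1).$$

Thus $F_0(m)=m$, $F_\ell(0)=0$ and $F_L(M)=\mathbb E[R_L]$. For $m\ge1$ and $0\le r\le m$, define
$$\omega_m(r)=\frac{q^r-1}{q^m-1},$$
which is read as $\mathbf 1\{r=m\}$ when $q=\infty$.

**Lemma 1.** For any scheme, with or without the resource constraints:

a) $g_\ell(m)=\mathbb E\big[\omega_m(R_\ell^{[m]})\big]$;

b) $g_\ell(m)$ lies in $[0,1]$ and is non-increasing in both $m$ and $\ell$;

c) $\mathbb E\big[R_\ell^{[m]}\circ s\big]=\mathbb E[F_\ell(m\circ s)]$ for every integer $s\ge0$.

*Proof:* See Appendix I. ∎

The same weight $\omega_m(r)$ compares the value of one more packet at different ranks. This coincidence is what makes Theorem 1a) independent of the field size.

**Lemma 2.** For every loss pattern, every $t\geq 0$, and $0\le r\le m$ with $m\ge1$,
$$\omega_m(r)\,\Delta_{m,t}\le\Delta_{r,t}\le\Delta_{m,t}.$$

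*Proof:* The second inequality is [1, Theorem 2]. See Appendix II for the first. ∎

We also need the evolution of profiles. Multiplying a fixed matrix of rank $r$ by a totally random matrix with $s$ columns gives a rank distributed as $r\circ s$. Hence
$$F_\ell(m)=\mathbb E\big[E_{R^{[m]}_{\ell-1}}(T_\ell)\big].\tag{2}$$
Let $\bar F_\ell$ be the profile of an admitted batch under a baseline scheme, and let $\bar S_\ell$ be the number of its packets that arrive over link $\ell$. Averaging Lemma 1c) over $\bar S_\ell$ gives
$$\mathbb E\big[E_{R^{[m]}_{\ell-1}}(t_\ell)\big]=\mathbb E\big[F_{\ell-1}(m\circ\bar S_\ell)\big],\qquad \bar F_\ell(m)=\mathbb E\big[\bar F_{\ell-1}(m\circ\bar S_\ell)\big].\tag{3}$$

## IV. A Dominance Relation

We treat cases a), b) and c) of Theorem 1 together. Set $\theta=1$, $\theta=\frac12$ and $\theta=0$ in these cases respectively, and let
$$w_m(r)=\theta\,\omega_m(r)+(1-\theta)\,r/m .$$

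### A. One Link

Suppose that every batch has rank at most $m$ and is given $t$ packets. The next lemma shows that, for a batch of rank $r$, these packets are worth at least $w_m(r)\,t$ marginal packets of a batch of rank $m$. This limits what can be gained by reallocating them.

**Lemma 3.** In each of the three cases, for $1\le m\le M$, $0\le r\le m$ and $t>0$,
$$\int_0^t\min\{\Delta_{r,s},\Delta_{m,t}\}\,ds\ \ge\ w_m(r)\,t\,\Delta_{m,t}.$$

*Proof:* See Appendix III. ∎

**Corollary 1.** In each of the three cases, let $R\in\{0,\dots,m\}$ and $T\ge0$ have any joint distribution. If $\mathbb E[T]\le t\,\mathbb E[w_m(R)]$, then $\mathbb E[E_R(T)]\le\mathbb E[E_R(t)]$.

*Proof:* Put $\lambda=\Delta_{m,t}$. By Lemma 2 and concavity, $\Delta_{r,s}\le\lambda$ for $r\le m$ and $s\ge t$. So for every $x\ge0$,
$$
\begin{aligned}
E_r(x)-\lambda x&\le\int_0^t(\Delta_{r,s}-\lambda)^+\,ds\\
&=E_r(t)-\int_0^t\min\{\Delta_{r,s},\lambda\}\,ds\ \le\ E_r(t)-\lambda t\,w_m(r).
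\end{aligned}
$$
Substitute $(r,x)=(R,T)$ and take expectations. ∎

### B. The Whole Network

Fix an adaptive scheme. By Lemma 1a),
$$z_\ell(m):=\mathbb E\big[w_m(R_\ell^{[m]})\big]=\theta\,g_\ell(m)+(1-\theta)\,F_\ell(m)/m .$$
Since $F_\ell(m)/m$ is the average of $g_\ell(1),\dots,g_\ell(m)$, Lemma 1b) shows that $z_\ell(m)$ lies in $[0,1]$ and is non-increasing in both $m$ and $\ell$.

**Theorem 4.** In each of the three cases, let $1\le m\le M$ and $0<z\le z_L(m)$. Then the baseline scheme with admission rate $z$ satisfies
$$\bar F_\ell(k)\ge F_\ell(k)\qquad\text{for all }0\le k\le m\text{ and }0\le\ell\le L .$$

*Proof:* We use induction on $\ell$. Equality holds if $\ell=0$ or $k=0$. For $\ell\ge1$ and $1\le k\le m$,
$$\mathbb E[T_\ell]\le b_\ell=z\,t_\ell\le z_{\ell-1}(k)\,t_\ell .$$
Corollary 1 therefore applies to $R^{[k]}_{\ell-1}$, with $k$ in place of $m$. Together with (2) and (3), it gives
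$$F_\ell(k)\le\mathbb E\big[F_{\ell-1}(k\circ\bar S_\ell)\big]\le\mathbb E\big[\bar F_{\ell-1}(k\circ\bar S_\ell)\big]=\bar F_\ell(k).$$
The second inequality is the induction hypothesis, which applies because $k\circ\bar S_\ell\le m$. ∎

For concave links and $q=\infty$, the theorem has a simple reading. If an adaptive scheme delivers a fraction $z$ of the batches with rank at least $m$, then baseline recoding at admission rate $z$ makes $\min\{m,\bar R_\ell\}$ dominate $\min\{m,R_\ell\}$ in the increasing concave order at every node.

### C. Proof of Theorem 1

Fix an adaptive scheme and let $a=\mathbb E[R_L]/M$. It suffices to prove each bound with $a$ in place of $A$.

In cases a)–c), apply Theorem 4 with $z=z_L(m)$ and use $\mathbb E[\bar R_L]\ge\bar F_L(m)$. This gives
$$z_L(m)\,F_L(m)/M\le B\qquad(1\le m\le M),\tag{4}$$
which also holds trivially when $z_L(m)=0$. For $\theta=0$ and $m=M$, it reads $a^2\le B$. This proves c).

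Let $f$ be the piecewise linear function on $[0,1]$ with $f(m/M)=F_L(m)/M$. Then $f(x)\le x$ and $f(1)=a$. We claim that, between the breakpoints,
$$\theta f(x)f'(x)+(1-\theta)f(x)^2/x\le B.\tag{5}$$
On the interval $((m-1)/M,\,m/M)$, the function $f$ is affine with slope $g_L(m)$, so the left side of (5) is convex. Its limit at the right endpoint is at most $B$ by (4). Its limit at the left endpoint is $0$ if $m=1$. If $m>1$, that limit is at most $B$ by (4) for $m-1$, because $g_L(m)\le g_L(m-1)$. This proves (5).

For $\theta=1$, inequality (5) says $(f^2)'\le2B$. Integrating over $[B,1]$ gives
$$a^2\le B^2+2B(1-B)=2B-B^2,$$
which is a). For $\theta=\frac12$, it says $(x^2f^2)'\le4Bx^2$. Integrating over $[B,1]$ gives
$$a^2\le B^4+\tfrac43B(1-B^3)=(4B-B^4)/3,$$
which is b).

For d), fix $z\in(0,1]$. Markov's inequality gives $\Pr(T_\ell>t_\ell)\le z$. The function $E_r$ is non-decreasing and at most $r$. Also, $r-E_r(t)$ is non-decreasing in $r$, since one more row raises a rank by at most one. So for $r\le m$,
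$$E_r(T_\ell)\le E_r(t_\ell)+\mathbf 1\{T_\ell>t_\ell\}\,\big(m-E_m(t_\ell)\big).$$
By (2) and (3),
$$F_\ell(m)\le\mathbb E\big[F_{\ell-1}(m\circ\bar S_\ell)\big]+z\big(m-\mathbb E[m\circ\bar S_\ell]\big).$$
Induction on $\ell$ now yields $F_\ell(m)\le(1-z)\bar F_\ell(m)+zm$ for all $m$. Hence $a\le(1-z)B/z+z$. Take $z=\sqrt B$, or let $z\to0$ if $B=0$. ∎

## V. Extremal Networks

This section proves Theorem 2. In each network, the first link creates batches of different ranks. Every later link has enough resource to preserve these ranks, provided that the resource is divided unevenly.

### A. Exchangeable Links

Let $q=\infty$ and $a=\sqrt\beta$. Link 1 has $b_1=M$. It delivers every packet of a batch with probability $a$, and none otherwise. Link 2 is lossless and has $b_2=aM$.

Sending $M$ packets for each nonempty batch gives $A=a$. A baseline scheme has $\mathbb E[\bar R_2]\le a\cdot aM/z$, so $B\le a^2$, with equality at $z=a$. This proves part c).

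### B. Chains of Gates

For parts a) and b), put $\eta=\min\{\varepsilon/3,1/2\}$ and $J=\lceil1/\eta\rceil$. Choose an integer $K$ with $(1-\eta/2)^K\le\eta$. The network will have $L=1+JK$ links, a number that does not depend on $M$ or $q$.

**Definition 5 (Gate).** A link with its total resource is an $(x,\gamma)$-*gate* if, under every baseline scheme with $z\ge\gamma+\eta$, more than $Mx$ packets of an admitted batch arrive with probability at most $1-\eta/2$.

Let $x_j=\beta+j(1-\beta)/J$ for $0\le j\le J$. Let $\gamma:[\beta,1]\to(0,1]$ be a function with $\gamma(\beta)=1$.

**Lemma 4.** Suppose that link 1 is followed by $K$ independent $(x_j,\gamma(x_j))$-gates for each $j=1,\dots,J$. Suppose also that every baseline scheme satisfies
$$\gamma(x)\,\mathbb E\big[\min\{\bar R_1/M,\,x\}\big]\le\beta\qquad(\beta\le x\le1).\tag{6}$$
Then $B\le\beta+3\eta$.

*Proof:* Fix $z$. Let $j$ be the largest index with $z<\gamma(x_j)+\eta$; the index $0$ always qualifies. If $j<J$, then with probability at least $1-\eta$, one of the $K$ gates for $x_{j+1}$ delivers at most $Mx_{j+1}\le M(x_j+\eta)$ packets. Therefore
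$$\mathbb E[\bar R_L]/M\le\mathbb E\big[\min\{\bar R_1/M,\,x_j\}\big]+2\eta .$$
This also holds for $j=J$, since $x_J=1$. Multiply by $z\le\min\{1,\gamma(x_j)+\eta\}$ and apply (6). ∎

We build gates from periodic patterns. Let $n=\lceil4M/\eta^2\rceil$. For $k\le M$, let $\Pi(k)$ be the pattern that repeats $k$ ones followed by $n-k$ zeros, with a uniform phase. It is stationary. Any $n$ consecutive slots contain exactly $k$ ones, and a given run of $v\ge1$ consecutive slots contains a one with probability at most $(v+k-1)/n$.

We will use that $\gamma+\eta\le z\le1$ implies $z\ge\eta$ and $\gamma/z\le1-\eta$. For finite fields we also need
$$\mathbb E[r\circ s]\ge\min\{r,s\}-1.\tag{7}$$
To see this, assume $s\ge r$ by symmetry and let $D=r-r\circ s$. Then $D\le q^D-1$, the number of nonzero vectors in the left kernel. The expectation of that number is $(q^r-1)q^{-s}<1$.

### C. Concave Links

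For $\beta\le x\le1$, put
$$\varphi(x)=\sqrt{2\beta x-\beta^2},\qquad\gamma(x)=\varphi'(x)=\beta/\varphi(x).$$
Let $X\in[\beta,1]$ satisfy $\Pr(X\ge x)=\gamma(x)$ on this interval. Then $\mathbb E[\min\{X,x\}]=\varphi(x)$, and in particular $\mathbb E[X]=\sqrt{2\beta-\beta^2}$.

*The first link* delivers the first $\lfloor MX\rfloor$ packets and no others, and has $b_1=M$. By (1), $\Delta_{r,t}=\Pr(\lfloor MX\rfloor>t)\,\rho_{r,t}$ for integer $t$, so the link is concave. Since $\bar R_1\le MX$, condition (6) follows from $\gamma\varphi=\beta$.

*The gate for $x$* delivers the first $k=\lfloor Mx\rfloor$ packets and then follows a copy $Z'$ of $\Pi(M)$. Its resource is $M+n\gamma(x)$.

This link is concave. For integers $t<k$, we have $\Delta_{r,t}=\rho_{r,t}$. For integers $u\ge0$, equation (1) and the stationarity of $Z'$, extended to all integer times, give
$$\Delta_{r,k+u}=\mathbb E\big[Z'_0\,\rho_{r,\;k+Z'_{-1}+\dots+Z'_{-u}}\big].$$
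This is non-increasing in $u$ and at most $\rho_{r,k}$.

The link is also an $(x,\gamma(x))$-gate. If $z\ge\gamma(x)+\eta$, the baseline recoding number satisfies $t\le M/\eta+n(1-\eta)$. At most $t+1$ slots of $Z'$ are used, so more than $k$ packets arrive with probability at most
$$\frac{t+M}{n}\le1-\eta+\frac{2M}{\eta n}\le1-\frac\eta2 .$$
Lemma 4 gives $B\le\beta+\varepsilon$.

*The adaptive scheme* sends $M$ packets on link 1. At the gate for $x$, it sends $M$ packets if the rank is at most $\lfloor Mx\rfloor$, and $M+n$ packets otherwise. The second case requires $X>x$, so the resource constraint holds. In both cases, the number of arriving packets is at least the rank. By (7),
$$A\ge\mathbb E[X]-(L+1)/M.\tag{8}$$
Taking $M$ large proves part a).

### D. Stationary Links

Let $\beta>1/2$, and take $M$ so large that $2\lfloor M\beta\rfloor\ge M$. Put $\gamma(x)=\beta/x$, so that (6) holds automatically. Let $X\in[\beta,1]$ satisfy $\Pr(X\ge x)=2\gamma(x)-1$ on this interval. Then
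$$\mathbb E[X]=2\beta-1+2\beta\ln(1/\beta).$$

*The first link* draws $X$ and then follows $\Pi(\lfloor MX\rfloor)$. It has $b_1=n$. It is a mixture of stationary patterns and hence stationary.

*The gate for $x$* follows $\Pi(\lfloor Mx\rfloor)$ and has resource $2n\gamma(x)$. If $z\ge\gamma(x)+\eta$, the baseline recoding number is at most $2n(1-\eta)$. The first $n$ slots deliver at most $Mx$ packets, and at most $n(1-2\eta)+1$ further slots are used. These contain a one with probability at most $1-2\eta+M/n\le1-\eta/2$. Lemma 4 again gives $B\le\beta+\varepsilon$.

*The adaptive scheme* sends $n$ packets on link 1. At the gate for $x$, it sends $n$ packets if the rank is at most $\lfloor Mx\rfloor$, and $2n$ packets otherwise. The average is at most $n(1+\Pr(X\ge x))=2n\gamma(x)$. The number of arriving packets is again at least the rank, so (8) holds. This proves part b).

Finally, let $q=\infty$. In all three networks, the hop-by-hop scheme sends $b_1$ packets on link 1, as our schemes do. At each later link, some feasible allocation loses no rank, so every maximizer of the expected rank at the next node loses none. This proves the last assertion of Theorem 2. ∎

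The example in Section V-A relies on resource wasted on empty batches, but the other two do not. For $q=\infty$, every admitted batch in those networks keeps rank at least $\lfloor M\beta\rfloor$. A baseline node that skips empty batches would therefore do no better there.

## VI. Concluding Remarks

Within the concave framework of [1], the arc $A^2+(1-B)^2=1$ is the exact limit on what any feedback-free choice of recoding numbers can gain over baseline recoding with an optimized admission rate. In the large-field limit, stationary loss still allows a quadratic reduction of the loss. Exchangeable loss allows at most a halving, and independent loss allows a relative gain of order at most $1/\sqrt M$.

Several questions remain open. The bound for stationary links is shown to be sharp only to leading order at small loss. Theorem 1b), Theorem 1c) and Theorem 3 are proved only for $q=\infty$. The best asymptotic constant in Theorem 3 lies between $1/\sqrt{2\pi}$ and $1$. Our quadratic examples use many unequal links with long outages, and we do not know whether identical links or Gilbert–Elliott links can produce the same effect.

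## Appendix I: Proof of Lemma 1

For $q=\infty$, we have $g_\ell(m)=\Pr(R_\ell\ge m)$, and all three statements are immediate. Let $q$ be finite, and let $\mathbf u_1,\dots,\mathbf u_M$ be the rows of $\mathbf U$.

a) Condition on $\mathbf H_\ell$ and on $V=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_m)$, and put $r=R_\ell^{[m]}$. The kernel $N=\{\mathbf v\in V:\mathbf v\mathbf H_\ell=0\}$ has dimension $m-r$. The span of $\mathbf u_1,\dots,\mathbf u_{m-1}$ is a uniform hyperplane of $V$. Its image under $\mathbf H_\ell$ has dimension $r-1$ if the hyperplane contains $N$, and dimension $r$ otherwise. Of the $(q^m-1)/(q-1)$ hyperplanes of $V$, exactly $(q^r-1)/(q-1)$ contain $N$. So the conditional expectation of $R_\ell^{[m]}-R_\ell^{[m-1]}$ is $\omega_m(r)$.

b) The range and the monotonicity in $\ell$ follow from a), because $R_\ell^{[m]}\le R_{\ell-1}^{[m]}$. Put $\mathbf h_i=\mathbf u_i\mathbf H_\ell$. The joint distribution of these vectors is invariant under permutations, so
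$$g_\ell(m+1)=\Pr\big(\mathbf h_{m+1}\notin\operatorname{span}(\mathbf h_1,\dots,\mathbf h_m)\big)\le\Pr\big(\mathbf h_{m+1}\notin\operatorname{span}(\mathbf h_2,\dots,\mathbf h_m)\big)=g_\ell(m).$$

c) Let $\boldsymbol\Psi$ be an independent totally random $s\times m$ matrix. We compute $\mathbb E[\operatorname{rk}(\boldsymbol\Psi\mathbf U_m\mathbf H_\ell)]$ in two ways.

Given $\mathbf U_m\mathbf H_\ell$, this rank is distributed as $R_\ell^{[m]}\circ s$. Given $\boldsymbol\Psi$ with rank $j$, the row space of $\boldsymbol\Psi\mathbf U_m$ is a uniform $j$-dimensional subspace independent of $\mathbf H_\ell$, so the conditional expectation is $F_\ell(j)$. Finally, $j$ is distributed as $m\circ s$. ∎

## Appendix II: Proof of Lemma 2

By (1), it suffices to show that $\rho_{r,s}\ge\omega_m(r)\rho_{m,s}$. This is immediate if $q=\infty$ or $r=0$.

Otherwise, let $(\mathbf C\mid\mathbf x)$ be a totally random $m\times(s+1)$ matrix. Let $\mathbf W$ be an independent uniform $r\times m$ matrix of rank $r$. Then $(\mathbf W\mathbf C\mid\mathbf W\mathbf x)$ is totally random.

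With probability $\rho_{m,s}$, the vector $\mathbf x$ lies outside the column space of $\mathbf C$. In that case, choose a row vector $\mathbf y$, depending only on $(\mathbf C,\mathbf x)$, with $\mathbf y\mathbf C=0$ and $\mathbf y\mathbf x\ne0$. The row space of $\mathbf W$ contains $\mathbf y$ with probability $\omega_m(r)$. When it does, $\mathbf W\mathbf x$ lies outside the column space of $\mathbf W\mathbf C$. ∎

## Appendix III: Proof of Lemma 3

*Concave links.* For $s\le t$, Lemma 2 and concavity give
$$\Delta_{r,s}\ge\omega_m(r)\Delta_{m,s}\ge\omega_m(r)\Delta_{m,t}.$$
Since $\omega_m(r)\le1$, the integrand is at least $\omega_m(r)\Delta_{m,t}$.

*A representation for the other two cases.* Let $q=\infty$, and extend the stationary loss pattern to all integer times. We may assume that $r\ge1$ and $\nu:=\Pr(Z_0=1)>0$. Write $\Pr^0$ and $\mathbb E^0$ for probability and expectation given $Z_0=1$.

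Let $G_1,G_2,\dots$ be the distances between successive ones, going backward from time $0$. We use the classical fact that, under $\Pr^0$, these recurrence times are almost surely finite and form a stationary sequence [12, Chapter 6]. Put $\tau_r=G_1+\dots+G_r$.

For integer $s$, equation (1) and stationarity give $\Delta_{r,s}=\Pr(Z_0=1,\ Z_{-1}+\dots+Z_{-s}<r)$. Hence, for all real $s,t\ge0$,
$$\Delta_{r,s}=\nu\,{\Pr}^0(\tau_r>s),\qquad E_r(t)=\nu\,\mathbb E^0[\min\{\tau_r,t\}].\tag{9}$$
Let $\mathcal E=\{\tau_m>t\}$, so that $\Delta_{m,t}=\nu\Pr^0(\mathcal E)$. If $Q$ has the same distribution as $\tau_r$ under $\Pr^0$, then
$$\int_0^t\min\{\Delta_{r,s},\Delta_{m,t}\}\,ds\ \ge\ \nu\int_0^t{\Pr}^0(\{Q>s\}\cap\mathcal E)\,ds\ =\ \nu\,\mathbb E^0[\min\{Q,t\}\mathbf 1_{\mathcal E}].\tag{10}$$

*Stationary links.* Let $k=\lceil m/r\rceil$, and put $Q_j=G_{(j-1)r+1}+\dots+G_{jr}$ for $1\le j\le k$. Each $Q_j$ is distributed as $\tau_r$. On $\mathcal E$ we have $\sum_jQ_j>t$, and so $\sum_j\min\{Q_j,t\}\ge t$. Averaging (10) over $j$ bounds the integral below by $t\Delta_{m,t}/k$. Now $1/k=1$ if $r=m$, and $1/k\ge r/(2m)$ if $r<m$. In both cases $1/k\ge w_m(r)$.

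*Exchangeable links.* Given the loss rate, the $G_i$ are i.i.d. Arrange $G_1,\dots,G_m$ on a cycle, and let $Q_1,\dots,Q_m$ be the sums of the $m$ windows of $r$ consecutive terms. Each $Q_j$ is distributed as $\tau_r$, and
$$Q_j\le\tau_m,\qquad\sum_{j=1}^mQ_j=r\,\tau_m.\tag{11}$$
On $\mathcal E$ we have $\min\{Q_j,t\}\ge tQ_j/\tau_m$, and so $\sum_j\min\{Q_j,t\}\ge rt$. Averaging (10) over $j$ gives the lower bound $(r/m)\,t\Delta_{m,t}$. ∎

## Appendix IV: Proof of Theorem 3

### Part a)

Fix an adaptive scheme with $a=\mathbb E[R_L]/M>0$. Put
$$\sigma=1/\sqrt M,\qquad v_\ell=\frac{\mathbb E[R_\ell]}{aM}-1,$$
so that $v_0\ge v_1\ge\dots\ge v_L=0$.

Run the baseline scheme with $z=a$, and let $d_\ell=1-E_M(b_\ell/a)/M$. Since $M-\bar R_L\le\sum_\ell(M-\bar S_\ell)^+$, we have $B\ge a(1-\sum_\ell d_\ell)$. It suffices to prove
$$d_\ell\le\int_{v_\ell}^{v_{\ell-1}}e^{-s/\sigma}\,ds,\tag{12}$$
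because these integrals sum to at most $\sigma$.

Fix $\ell$, and write $v=v_{\ell-1}$ and $v'=v_\ell$. The success probability $\nu$ of the link is positive because $a>0$. In the notation of Appendix III, $\tau_M$ is a sum of $M$ geometric variables with mean $1/\nu$. Define
$$Y=\nu\tau_M/M-1,\qquad\psi(u)=\mathbb E^0[(Y-u)^+],\qquad\mu=\frac{\nu b_\ell}{aM}-1 .$$
Then $Y$ has mean zero, and (9) gives
$$1-E_M(t)/M=\psi(\nu t/M-1).\tag{13}$$
In particular, $d_\ell=\psi(\mu)$.

*Step 1: the loss of the adaptive scheme.* Apply (11) with $m=M$. By (9) and the concavity of $\min\{\cdot,t\}$,
$$E_r(t)\le\nu\,\mathbb E^0[\min\{r\tau_M/M,\,t\}]=\mathbb E^0[\min\{r(1+Y),\,\nu t\}].$$
The right side is jointly concave in $(r,t)$ and non-decreasing in $t$. Apply Jensen's inequality to $(R_{\ell-1},T_\ell)$ and divide by $aM$ to obtain
$$1+v'\le\mathbb E^0[\min\{(1+v)(1+Y),\,1+\mu\}].$$
Rearranging gives the first inequality in
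$$v-v'\ \ge\ \mathbb E^0\big[((1+v)Y+v-\mu)^+\big]\ \ge\ \psi(\mu-v).\tag{14}$$
For the second, the map $c\mapsto\mathbb E^0[(cY+v-\mu)^+]$ is convex and, by Jensen's inequality, smallest at $c=0$. It is therefore non-decreasing for $c\ge0$.

Since $\psi(\mu-v)\ge v-\mu$, inequality (14) also shows that $\mu\ge v'\ge0$.

*Step 2: the decay of $\psi$.* We claim that
$$\psi(u)\le\sigma\,{\Pr}^0(Y>u)\qquad(u\ge0).\tag{15}$$
This is trivial if $\nu=1$, so let $\nu<1$. Put $n=\lfloor(1+u)M/\nu\rfloor$. Then $n\ge M$ and $(n+1)\nu>M$.

Let $\pi_j=\Pr(S(n)=M-j)$ for $j\ge1$, so that $\pi_{M+1}=0$. We have $\Pr^0(Y>u)=\Pr^0(\tau_M>n)=\sum_j\pi_j$. By (13) and the monotonicity of $\psi$, we also have $M\psi(u)\le\sum_jj\pi_j$.

For $1\le j\le M$ and $k=M-j$,
$$\frac{\pi_{j+1}}{\pi_j}=\frac{k(1-\nu)}{(n+1-k)\nu}\le\frac{k(1-\nu)}{M-k\nu}\le\frac kM .$$
Thus $j\pi_j\le M(\pi_j-\pi_{j+1})$. Multiplying by $j$ and summing gives $\sum_jj^2\pi_j\le M\sum_j\pi_j$. By the Cauchy–Schwarz inequality, $\sum_jj\pi_j\le\sqrt M\sum_j\pi_j$, which proves (15).

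The function $\psi$ is Lipschitz, with $\psi'(u)=-\Pr^0(Y>u)$ almost everywhere. So (15) implies
$$\psi(u+h)\le e^{-h/\sigma}\psi(u)\qquad(u,h\ge0).\tag{16}$$

*Step 3: proof of (12).* If $\mu\ge v$, then (16) and (14) give
$$\psi(\mu)\le e^{-v/\sigma}\psi(\mu-v)\le e^{-v/\sigma}(v-v'),$$
which implies (12).

Now suppose that $h:=v-\mu>0$. Since $0\le v'\le\mu<v$, we have
$$\psi(\mu)\le e^{-\mu/\sigma}\psi(0),\qquad\int_{v'}^ve^{-s/\sigma}\,ds\ge e^{-\mu/\sigma}\Big[(\mu-v')+\sigma(1-e^{-h/\sigma})\Big].$$
It remains to show that the bracket is at least $\psi(0)$. Let $\kappa=\Pr^0(Y>0)$.

- If $1-e^{-h/\sigma}\ge\kappa$, the bracket is at least $\sigma\kappa$, which is at least $\psi(0)$ by (15).
- Otherwise, $\sigma(1-e^{-h/\sigma})\ge he^{-h/\sigma}\ge h(1-\kappa)$. By (14), $\mu-v'\ge\psi(-h)-h\ge\psi(0)+\kappa h-h$. The two lower bounds add up to $\psi(0)$.

This proves (12), and hence $B\ge(1-\sigma)a$. Taking the supremum over adaptive schemes gives part a).

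### Part b)

Let $\nu=1-p$. Link 1 has loss rate $p$ and $b_1=M$. Link 2 is lossless and has $b_2=\nu M$. The choice $T_1=M$, $T_2=R_1$ delivers expected rank $\nu M$, which is all that link 2 can carry. So $A=\nu$.

For a baseline scheme, put $t=M/z$ and $x=\nu t\ge\nu M$. Jensen's inequality for the rounding on link 2 gives
$$B(z)/A=\mathbb E[\bar R_2]/x\le\mathbb E[\min\{M,x,\bar S_1\}]/x .$$
For $x\ge M$, the right side equals $E_M(t)/(\nu t)$, which is non-increasing in $t$ by concavity. So it suffices to bound the right side for $\nu M\le x\le M$, where it equals $1-\mathbb E[(x-\bar S_1)^+]/x$.

Rounding changes the number of arrivals by at most one. The central limit theorem, with uniform integrability from the bounded normalized variance, therefore gives
$$\mathbb E[(x-\bar S_1)^+]=(1+o(1))\sqrt{px/(2\pi)}$$
uniformly over $t\ge M$ as $M\to\infty$. Since $x\le M$, part b) follows. ∎
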